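# Weighted pack inequalities and the approximability of monotone conic covering programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conic quadratic covering constraint $u'x-\Omega\sqrt{x'\Sigma x}\ge d$ on binary variables is called monotone if $u_i\ge\Omega\sqrt{\Sigma_{ii}}$ for all $i$. Atamtürk and Bhardwaj (2015) gave pack inequalities for diagonal $\Sigma$ and found them effective on problems with many such constraints.

We introduce weighted pack inequalities and use them to minimize a nonnegative linear cost over monotone constraints with arbitrary covariance matrices. Our randomized polynomial-time algorithm violates no constraint and has ratio $\ln\Delta+O(\ln\ln\Delta)$, where $\Delta$ is the largest number of constraints containing a variable. This matches the hardness of set cover up to the second-order term. The method also gives logarithmic integrality gaps for covering constraints whose columns lie in a cone of bounded barrier parameter, and for individual chance constraints with independent nonnegative log-concave coefficients and risk level at most $1/2$.

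## 1. Introduction

Let $N$ be a set of $n$ items. We identify $S\subseteq N$ with its characteristic vector $\chi_S$, write $i$ for $\{i\}$, and put $v(S)=\sum_{i\in S}v_i$. A set $K\subseteq\{0,1\}^N$ is *monotone* if it contains every superset of each of its members. A subset of $N$ that is not in $K$ is a *pack* for $K$. Given monotone sets $K_1,\dots,K_m$ and costs $h\in\mathbb Z_+^N$, the *covering program* is

$$\min\{h'x:\ x\in K_1\cap\dots\cap K_m\}.\tag{1}$$

Row $K_j$ depends only on the variables in a set $N_j$, and each item lies in at most $\Delta\ge1$ of these sets.

Our motivation is covering with a random coefficient vector $\xi$, where a row is a chance constraint

$$\mathbb P(\xi'x\ge d)\ge1-\epsilon,\qquad 0<\epsilon\le 1/2.\tag{2}$$

If $\xi$ is normal with mean $u$ and covariance $\Sigma$, then for a suitable $\Omega\ge0$ this reads

$$f(x):=u'x-\Omega\sqrt{x'\Sigma x}\ \ge\ d.\tag{3}$$

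Ellipsoidal uncertainty sets and two-moment ambiguity sets also lead to (3). With $\sigma_i=\sqrt{\Sigma_{ii}}$, the function $f$ is non-decreasing exactly when

$$u_i\ge\Omega\sigma_i\quad\text{for all } i\in N.\tag{4}$$

For diagonal $\Sigma$, Atamtürk and Bhardwaj [1] use (4) and the supermodularity of $f$ to derive cuts from single rows. In their experiments these cuts close a substantial part of the root gap of (1). Their subsequent paper [2] notes that correlations destroy supermodularity. This raises two questions. Can single-row cuts be proved strong? How much do correlations cost?

We show that, under (4), conic quadratic rows have the same worst-case approximability as linear rows to first order, whatever the correlations. For rational data, a randomized algorithm with expected polynomial running time finds a solution that satisfies every row exactly and costs at most

$$\ln\Delta+5\ln(1+\ln\Delta)+100$$

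times the optimum (Corollary 10). A ratio of $\ln\Delta-O(\ln\ln\Delta)$ is NP-hard already for set cover [24]. If (4) is weakened to $u_i\ge\kappa\Omega\sigma_i$ for any fixed $\kappa<1$, then no polylogarithmic ratio is possible under a standard complexity assumption (Proposition 14).

The proof rests on a parameter of a family of valid inequalities, which we call its *order*. Roughly, the order bounds the total weight that the items of a pack receive when each is left out in turn. Rows of order $\nu$ give integrality gap $\ln\Delta+\nu\ln(1+\ln\Delta)+O(\nu)$ (Theorem 9). We establish the following orders.

| Row | Order |
|---|---|
| (3) under (4), with any covariance matrix | $4$ |
| $\sum_i a_ix_i-b\in C$, with $a_i$ in a proper cone $C$ of barrier parameter $\vartheta$ | $2\vartheta$ |
| $u(S)-g(c(S))\ge d$, with $g$ concave, $c\ge0$ and non-decreasing left side | $6$ |
| budgeted uncertainty with nonnegative coefficients | $2$ |
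| (2) with independent nonnegative log-concave $\xi_i$ | $O(1)$ |
| (2) with nonnegative jointly log-concave $\xi$ | $O(\log(1/\epsilon))$ |

The gap bounds need no computational assumption. Except for the first class, our algorithmic claims assume subroutines that test a row and evaluate the coefficients of our inequalities.

*Relevant literature.* For linear rows, Carr et al. [6] introduce knapsack-cover inequalities and combine rounding with separation inside the ellipsoid method. Kolliopoulos and Young [15] obtain ratio $O(\log\Delta)$. Chen et al. [9] and Chekuri and Quanrud [8] improve it to $\ln\Delta+O(\ln\ln\Delta)$. We use the scheme of [6] and repair violated rows as in [8]. These analyses do not cover (3), which stands for infinitely many linear rows. The greedy bound of Wolsey [25] requires submodularity. For chance constraints, Goyal and Ravi [12] give an approximation scheme for one packing row with independent normal coefficients. Xie and Ahmed [26] give bicriteria guarantees for covering that allow the risk level to grow. We know of no earlier logarithmic guarantee for (1) with rows (3) satisfied exactly, even for diagonal $\Sigma$.

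Leave-one-out counting underlies the sampling lemma of Gärtner and Welzl [11] and the leverage score estimates of Cohen et al. [10]. Saunderson [23] uses barriers to sparsify sums in general cones, with reweighting and multiplicative error. Lau and Zhou [17] round sums of rank-one matrices to 0–1 weights with exact domination, at an additive cost proportional to the dimension. Our rounding analysis combines leave-one-out counting with the Margulis–Russo formula [22]. The network design result extends the one of Chakrabarty et al. [7] for deterministic capacities.

*Outline.* Section 2 defines the inequalities, proves their rounding property and establishes the table. Section 3 treats separation and proves the main theorem. Section 4 gives a logarithmic approximation for undirected network design with a monotone conic constraint of the same demand on every cut. Section 5 contains lower bounds.

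## 2. Polyhedral analysis

This section concerns a single row $K$. We assume throughout that

(A.1) $K$ is monotone,

(A.2) $N\in K$.

### 2.1. Weighted pack inequalities

We split a pack into a fixed part $A$ and a part $R$ that will later be random.

**Definition 1.** A *pack system of order* $\nu\ge1$ for $K$ assigns a vector $\alpha(A,R)\in[0,1]^{N\setminus A}$ to each pair of disjoint sets $A,R$ whose union is a pack, so that the following hold.

(P1) The *weighted pack inequality*

$$\sum_{i\in N\setminus A}\alpha_i(A,R)\,x_i\ge1\tag{5}$$

is valid for $K$.

(P2) $\displaystyle\sum_{i\in R}\max\{\alpha_i(A,R),\ \alpha_i(A,R\setminus i)\}\le\nu$.

The pack inequality $x(N\setminus(A\cup R))\ge1$ of [1] satisfies (P1), but its sum in (P2) is $|R|$. For a linear row $u'x\ge d$ with $u\ge0$, the knapsack-cover coefficients $\min\{1,u_i/(d-u(A))\}$ have order 1.

We use two observations repeatedly. Truncating nonnegative coefficients at 1 preserves the validity of (5). Rounding all coefficients up to multiples of $1/n$ preserves (P1) and increases the order by at most 1.

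**Definition 2.** Let $\bar x\in[0,1]^N$ and $\tau\ge\nu$. A *trial at scale* $\tau$ sets $A=\{i:\bar x_i\ge1/\tau\}$, draws independent uniform $U_i\in[0,1]$, and forms the chain

$$R_t=\{i\notin A:\ U_i<t\bar x_i\},\qquad 0\le t\le\tau.$$

Its *outcome* is $A\cup R_\tau$. The trial *separates* if, for some $t$, the set $A\cup R_t$ is a pack and $\bar x$ violates (5) for $(A,R_t)$.

The chain has at most $n+1$ distinct members, and the expected cost of the outcome is at most $\tau h'\bar x$. Put $\beta(\tau)=(e\tau/\nu)^\nu e^{-\tau}$.

**Proposition 1.** *For a pack system of order $\nu$, let $\zeta$ be the probability that a trial at scale $\tau$ separates. Then the outcome is a pack with probability at most $\beta(\tau)+\tau\zeta$.*

**Proof.** Let $I(R)$ indicate that $A\cup R$ is a pack. Put $\alpha_i(R)=\alpha_i(A,R)$ if $I(R)=1$, and $\alpha_i(R)=0$ otherwise. The function $p(t)=\mathbb E\,I(R_t)$ is a polynomial on $[0,\tau]$. Fix $t\in[\nu,\tau]$ and write $R=R_t$. By the definition of $\zeta$,

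$$p(t)-\zeta\le\sum_{i\notin A}\bar x_i\,\mathbb E\,\alpha_i(R).$$

For $i\notin A$ define

$$\pi_i=I(R\setminus i)-I(R\cup i),\qquad M_i=I(R\cup i)\max\{\alpha_i(R\cup i),\alpha_i(R\setminus i)\}.$$

We have $\alpha_i(R)\le\pi_i+M_i$. Indeed, if $I(R\cup i)=1$, then $\alpha_i(R)\le M_i$. If $I(R\setminus i)=0$, then $\alpha_i(R)=0$. In the remaining case $\pi_i=1$.

The value $p(t)$ is multilinear in the inclusion probabilities $t\bar x_i$. Differentiating gives the Margulis–Russo formula

$$\sum_{i\notin A}\bar x_i\,\mathbb E\,\pi_i=-p'(t).$$

Since $M_i$ is independent of the event $i\in R$, property (P2) gives

$$t\sum_{i\notin A}\bar x_i\,\mathbb E\,M_i=\mathbb E\sum_{i\in R}M_i\le\nu\,p(t).$$

Together these relations yield

$$p'(t)+(1-\nu/t)\,p(t)\le\zeta.$$

The function $w(t)=e^tt^{-\nu}$ is non-decreasing on $[\nu,\tau]$, so $(pw)'\le\zeta w(\tau)$ there. Integrating and using $p(\nu)\le1$, we obtain $p(\tau)\le w(\nu)/w(\tau)+\tau\zeta$. □

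For every $L\ge0$,

$$\tau\ge L+\nu\ln(1+L/\nu)+2\nu\quad\Longrightarrow\quad\beta(\tau)\le e^{-L}.\tag{6}$$

To see this, put $s=L/\nu$ and $y=s+\ln(1+s)+2$. Then $y\le2(1+s)$, so $y-1-\ln y\ge s$. This says $\beta(\nu y)\le e^{-L}$, and $\beta$ decreases on $[\nu,\infty)$.

### 2.2. Conic constraints

Let $C$ be a proper cone with a $\vartheta$-logarithmically homogeneous self-concordant barrier $F$. For $y\in\operatorname{int}C$ and $a\in C$, put $s=-\nabla F(y)'a$. Then

$$-\nabla F(y)'y=\vartheta,\qquad s\ge0,\qquad sy-a\in C.\tag{7}$$

The last two facts hold because $s$ is at least the Hessian norm of $a$ at $y$, and the unit ball of that norm centered at $y$ lies in $C$. See [21, Theorems 5.1.5, 5.1.14, 5.4.3] or [23, Lemma 2.3].

Given columns $a_i\in C$, $i\in N$, define

$$\lambda_i(R)=\min\{\lambda\ge0:\ \lambda\,a(R)-a_i\in C\},$$

with $\min\emptyset=\infty$. This is the multiple of $R$ needed to replace item $i$.

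**Proposition 2.** *Suppose that $S\in K$ and $a(S')-a(S)\in C$ imply $S'\in K$. Then $\alpha_i(A,R)=\min\{1,\lambda_i(R)\}$ is a pack system of order $2\vartheta$.*

**Proof.** Suppose $S\in K$ violates (5). Then $\lambda:=\sum_{i\in S\setminus A}\lambda_i(R)<1$, and

$$a(A\cup R)-a(S)=a(A\setminus S)+(1-\lambda)a(R)+\sum_{i\in S\setminus A}\big(\lambda_i(R)a(R)-a_i\big)\in C.$$

Hence $A\cup R\in K$, a contradiction. This proves (P1).

For (P2), fix $y_0\in\operatorname{int}C$ and let $y=a(R)+\eta y_0$ with $\eta>0$. By (7), the numbers $s_i=-\nabla F(y)'a_i$, $i\in R$, are nonnegative, have sum at most $\vartheta$, and satisfy $s_iy-a_i\in C$. Passing to a convergent subsequence as $\eta\downarrow0$ gives

$$\sum_{i\in R}\lambda_i(R)\le\vartheta.$$

Let $i\in R$ and $\mu=\lambda_i(R)$. Then $\mu\,a(R\setminus i)-(1-\mu)a_i\in C$. If $\mu\le1/2$, this gives $\lambda_i(R\setminus i)\le2\mu$. If $\mu>1/2$, every coefficient is at most $1<2\mu$. Thus the $i$th term of (P2) is at most $2\lambda_i(R)$. □

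The hypothesis holds for $K=\{S:a(S)-b\in C\}$ with any $b$. It also holds for nonconvex requirements that respect the order induced by $C$. For positive semidefinite $r\times r$ matrices, $\vartheta=r$.

**Corollary 3.** *Under (4), constraint (3) has a pack system of order 4. If $u$, $\Omega^2\Sigma$ and $d$ are rational, it has one of order 5 with coefficients computable in polynomial time.*

**Proof.** The Lorentz cone $C=\{(t,v):t\ge\|v\|\}$ has the barrier $-\ln(t^2-\|v\|^2)$, with $\vartheta=2$ in every dimension. Put $a_i=(u_i,\Omega\Sigma^{1/2}\chi_i)$. Condition (4) says that $a_i\in C$, and (3) says that $a(S)-(d,0)\in C$. So Proposition 2 applies, with

$$\lambda_i(R)=\min\{\lambda\ge0:\ f(\lambda\chi_R-\chi_i)\ge0\}.$$

To round the coefficients up to multiples of $1/n$, test $\lambda=0,1/n,\dots,1$. Each test is exact in rational arithmetic, because $f(z)\ge0$ means $u'z\ge0$ and $(u'z)^2\ge\Omega^2z'\Sigma z$. □

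**Example.** Let $f(x)=x(N)-\|x\|$, let $A=\emptyset$, and let $R$ be a pack of size $r\ge4$. Inequality (5) is

$$\frac2r\,x(R)+\frac2{r-1}\,x(N\setminus R)\ge1.$$

The sum in (P2) is $2r/(r-2)\le4$, whereas it is $r$ for the unweighted pack inequalities.

### 2.3. Supermodular and budgeted constraints

Supermodularity alone does not bound the order. Every monotone set equals $\{S:f(S)\ge1\}$, where the non-decreasing supermodular function $f$ counts the minimal members contained in $S$. The functions singled out in [1] behave much better.

**Proposition 4.** *Let $f(S)=u(S)-g(c(S))$ be non-decreasing, where $g:\mathbb R\to\mathbb R$ is concave and $c\ge0$. Then $K=\{S:f(S)\ge d\}$ has a pack system of order 6.*

**Proof.** Fix a pack $A$ and let $\delta=d-f(A)>0$. For $i\notin A$ and $s\ge0$, put

$$r_i(s)=u_i-g(c(A)+s+c_i)+g(c(A)+s).$$

Adding $i$ to $A\cup S$, where $S$ is disjoint from $A\cup i$, increases $f$ by $r_i(c(S))$. The function $r_i$ is non-decreasing, and $r_i(0)\ge0$.

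Let $b_i(s)=\min\{1,c_i/s\}$, extended continuously to $s=0$. Let $s_k(R)$ be the least $s\ge0$ with $\sum_{i\in R}b_i(s)\le k$. With $s=s_3(R)$, define

$$\alpha_i(A,R)=\min\{1,\ b_i(s)+r_i(s)/\delta\}.$$

If $S$ violates (5), then $c(S\setminus A)\le s$. Therefore $f(A\cup S)-f(A)\le\sum_{i\in S\setminus A}r_i(s)<\delta$, and $S\notin K$. This proves (P1).

For $i\in R$ we have $s_4(R)\le s_3(R\setminus i)\le s$. Hence the $i$th term of (P2) is at most $b_i(s_4(R))+r_i(s)/\delta$. It remains to show that $\sum_{i\in R}r_i(s)\le2\delta$.

If $s=0$, this sum is at most $f(A\cup R)-f(A)<\delta$. If $s>0$, then $\sum_{i\in R}b_i(s)=3$. So $R$ splits into parts $R_1,R_2$, on each of which the $b_i(s)$ sum to at least 1. In particular $c(R_1),c(R_2)\ge s$. Thus

$$\sum_{i\in R_2}r_i(s)\le f(A\cup R)-f(A\cup R_1)<\delta,$$

and the same holds with the parts exchanged. □

**Proposition 5.** *Let $\phi_i:\mathbb R_+\to\mathbb R_+$ be continuous and concave, and let $\psi:\mathbb R_+\to\mathbb R$ be continuous and convex. Then*

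$$K=\Big\{S:\ \sum_{i\in S}\phi_i(\theta)\ge\psi(\theta)\text{ for some }\theta\ge0\Big\}$$

*has a pack system of order 2.*

**Proof.** For a pack $A$, the function $r=\psi-\sum_{i\in A}\phi_i$ is convex and positive. Put $\alpha_i(A,R)=\min\{1,\sup_{\theta>0}\phi_i(\theta)/r(\theta)\}$. By continuity the supremum also covers $\theta=0$, so (P1) holds.

Let $A\cup R$ be a pack with $R\ne\emptyset$, and choose any $\theta_i>0$ for $i\in R$. Let $a=\min_i r(\theta_i)$ and $b=\min_i r(\theta_i)/\theta_i$, attained at $\theta'$ and $\theta''$ respectively. Then $\theta_0=a/b$ lies in $[\theta',\theta'']$. We have $r(\theta)\le a+b\theta$ at both endpoints, so $r(\theta_0)\le2a$.

Each $\phi_i$ is non-decreasing, and $\phi_i(\theta)/\theta$ is non-increasing. Hence $\phi_i(\theta_i)\le\max\{1,\theta_i/\theta_0\}\,\phi_i(\theta_0)$. Also $r(\theta_i)\ge a\max\{1,\theta_i/\theta_0\}$. Therefore

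$$\sum_{i\in R}\frac{\phi_i(\theta_i)}{r(\theta_i)}\le\frac1a\sum_{i\in R}\phi_i(\theta_0)<\frac{r(\theta_0)}a\le2.$$

Taking suprema gives (P2). □

The budgeted model of Bertsimas and Sim [4], with deviations $0\le\hat u_i\le u_i$ and budget $\Gamma$, is the case $\phi_i(\theta)=u_i-(\hat u_i-\theta)^+$ and $\psi(\theta)=d+\Gamma\theta$. The Chernoff-bound surrogate of (2) for independent nonnegative coefficients (see [20]) is the case $\phi_i(\theta)=-\ln\mathbb E e^{-\theta\xi_i}$ and $\psi(\theta)=\theta d+\ln(1/\epsilon)$.

### 2.4. Log-concave chance constraints

We now treat (2) itself. A random vector is *log-concave* if it has a log-concave density on the affine hull of its support. The class is closed under affine maps, independent sums, and conditioning on a convex set of positive probability. Marginals of log-concave functions are log-concave. A log-concave variable $Y$ has log-concave tail functions and satisfies $\mathbb P(Y\ge\mathbb EY)\ge1/e$. See [5,18] for these facts. If $Y\ge0$, the last two give

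$$\mathbb P(Y<s\,\mathbb EY)\le1-e^{-s}\le s\qquad(0\le s\le1).\tag{8}$$

We also use Ball's theorem [3], in the form of [5, Theorem 2.5.5]: if $\Phi:\mathbb R^2\to(0,\infty)$ is integrable and log-concave, then $v\mapsto\big(\int_0^\infty\Phi(rv)\,dr\big)^{-1}$ is convex.

**Lemma 6.** *If $(X,T)$ is log-concave and $X\ge0$, then $t\mapsto1/\mathbb P(T\le tX)$ is a convex function from $\mathbb R$ to $[1,\infty]$. The same holds with $<$, $\ge$ or $>$ in place of $\le$.*

**Proof.** Let $G_1,G_2$ be independent standard normals, independent of $(X,T)$. For $\eta>0$ put $X_\eta=X+\eta^2+\eta^3G_1$ and $T_\eta=T-\eta+\eta^3G_2$. This pair has a positive log-concave density $\varphi$. The function $\Phi(x,z)=\int_{-\infty}^z\varphi(x,y)\,dy$ is positive and log-concave, and

$$\mathbb P(X_\eta>0,\ T_\eta\le tX_\eta)=\int_0^\infty\Phi(r,rt)\,dr.$$

Apply Ball's theorem to $\Phi(x,z)e^{-\kappa|z|}$ and let $\kappa\downarrow0$. This shows that the reciprocal of the displayed probability is convex in $t$.

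As $\eta\downarrow0$, the indicator of the event converges pointwise to that of $T\le tX$. If $+\eta$ replaces $-\eta$ in $T_\eta$, it converges to that of $T<tX$. Convexity passes to these limits. Replacing $(T,t)$ by $(-T,-t)$ gives the other two cases. □

**Proposition 7.** *Let $\xi\ge0$ be log-concave and $0<\epsilon\le1/2$. Then (2) has a pack system of order $\max\{2^{16},\,12e\ln(e/\epsilon)\}$. If the $\xi_i$ are independent, it has one of order $2^{16}$.*

**Proof.** Fix a pack $A$. Put $T=d-\xi(A)$, $\epsilon_A=\mathbb P(T>0)$ and $\delta=\epsilon/\epsilon_A\in[\epsilon,1)$. Let $\mathbb P'$ and $\mathbb E'$ denote conditioning on $T>0$. For $S\subseteq N\setminus A$ and $X=\xi(S)$,

$$A\cup S\in K\iff\mathbb P'(X<T)\le\delta.$$

Call such a set $S$ *completing*. It suffices to verify (5) for completing sets. The construction depends on $\delta$, which is determined by $A$.

*Case 1: $\delta\ge1/16$.* Let $\gamma=1-\delta$ and

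$$\alpha_i(A,R)=\min\Big\{1,\ \frac{16\,\mathbb E'\xi_i}{\gamma\,\mathbb E'T}\Big\}.$$

Put $z=\mathbb E'X/\mathbb E'T$ and $q(t)=\mathbb P'(T\le tX)$, so that $S$ is completing exactly when $q(1)\ge\gamma$. We show that $16z/\gamma\ge1$ for completing sets and $16z/\gamma\le2^{16}$ for all other sets. These statements give (P1) and (P2).

If $z=0$, then $S$ is not completing and there is nothing to prove. For $z>0$ and $k\ge1$, inequality (8) and Markov's inequality give

$$q\big(1/(16z)\big)\le\mathbb P'(T<\mathbb E'T/4)+\mathbb P'(X\ge4\mathbb E'X)\le1/2,\tag{9}$$

$$1-q(k^2/z)\le\mathbb P'(X<\mathbb E'X/k)+\mathbb P'(T>k\mathbb E'T)\le2/k.\tag{10}$$

Let $S$ be completing. We may assume $16z<1$. The function $1/(1-q(t))$ is convex by Lemma 6. It equals 1 at $t=0$, and by (9) it is at most 2 at $t=1/(16z)$. So its value at 1 is at most $1+16z$, and $\gamma\le q(1)\le16z$.

Now suppose $q(1)<\gamma$. If $\gamma\ge1/4$, then $1-q(1)>1/16$ and (10) force $z<2^{10}$. Thus $16z/\gamma\le2^{16}$.

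If $\gamma<1/4$, then $\epsilon_A\le2/3$. By (10), the point $t_1=16/z$ has $q(t_1)\ge1/2$, so $t_1>1$. Lemma 6 for the unconditioned law shows that

$$J(t)=\frac1{\mathbb P(T\le tX)}=\frac1{1-\epsilon_A+\epsilon_Aq(t)}\qquad(t\ge0)$$

is convex. Hence $J(0)-J(1)\ge(J(0)-J(t_1))/t_1$. We have $J(0)-J(t)=\epsilon_AJ(0)J(t)q(t)$ and $1\le J\le3$. It follows that $3q(1)\ge q(t_1)/t_1\ge z/32$, and so $16z/\gamma<1536$.

*Case 2: $\delta<1/16$, general $\xi$.* Put $Y_i=\min\{1,\xi_i/T\}$ and $Z_R=\mathbb E'e^{-Y(R)}$. Let $\mu_R$ have density $e^{-Y(R)}/Z_R$ with respect to $\mathbb P'$, and define

$$\alpha_i(A,R)=\min\{1,\ 12\,\mathbb E_{\mu_R}Y_i\}.$$

Since $A\cup R$ is a pack, $\mathbb P'(Y(R)<1)>\delta$. Hence $Z_R>\delta/e$.

Let $S$ be completing. Lemma 6, with the roles of $X$ and $T$ exchanged, shows that $1/\mathbb P'(X\ge sT)$ is convex in $s$. It equals 1 at $s=0$ and is at most $1/(1-\delta)$ at $s=1$. Therefore

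$$\mathbb P'(X<T/6)\le\frac{\delta}{6(1-\delta)}\le\frac\delta{2e}.$$

Thus $\mu_R(X\ge T/6)\ge1/2$ and $\mathbb E_{\mu_R}Y(S)\ge1/12$, proving (P1).

For $i\in R$, the density of $\mu_{R\setminus i}$ is at most $e$ times that of $\mu_R$. By Jensen's inequality, the sum in (P2) is therefore at most

$$12e\,\mathbb E_{\mu_R}Y(R)\le12e\ln\mathbb E_{\mu_R}e^{Y(R)}=12e\ln(1/Z_R)\le12e\ln(e/\epsilon).$$

*Case 3: $\delta<1/16$, independent $\xi_i$.* Under $\mathbb P'$, the coefficients outside $A$ keep their joint law and are independent of $T$. Choose $t_0>0$ with $\mathbb P'(T>t_0)\le\sqrt\delta\le\mathbb P'(T\ge t_0)$. Put

$$L=\ln(1/\delta),\quad\theta=\frac L{2t_0},\quad\Lambda_i=-\ln\mathbb Ee^{-\theta\xi_i},\quad\alpha_i(A,R)=\min\{1,4\Lambda_i/L\}.$$

If $S$ is completing, then $\delta\ge\sqrt\delta\,\mathbb P(X<t_0)$. Hence $e^{-\Lambda(S)}\le\mathbb P(X<t_0)+e^{-\theta t_0}\le2\sqrt\delta$. So $\Lambda(S)\ge L/2-\ln2\ge L/4$, proving (P1).

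For all $t\ge0$ we have $\mathbb P'(T>t)\le e^{L/2-\theta t}$. This is trivial for $t\le t_0$. For $t>t_0$, log-concavity of the tail gives $\mathbb P'(T>t)\le\mathbb P'(T>t_0)^{t/t_0}\le e^{-\theta t}$. Consequently, if $A\cup R$ is a pack, then

$$e^{-L}<\mathbb P'(T>\xi(R))\le e^{L/2-\Lambda(R)}.$$

So $\Lambda(R)<3L/2$, and the sum in (P2) is at most 6. □

## 3. Separation

We return to (1). Suppose each row $K_j$, viewed on the ground set $N_j$, has a pack system of integer order $\nu$. Put

$$\rho=\ln\Delta+\nu\ln\Big(1+\frac{\ln\Delta}{\nu}\Big)+20\nu.$$

The sum in (P2) never exceeds $n$, and $\rho$ increases with $\nu$, so we may take $\nu\le n$. For algorithmic statements we assume that

(A.3) packs can be recognized, and the coefficients in (5) are rational and can be computed, in polynomial time.

We do not need to separate the inequalities exactly. It suffices to find a violated one whenever rounding fails too often. A trial only compares the ratios $U_i/\bar x_i$ with each other and with $\tau$, so it uses polynomially many random bits in expectation.

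**Proposition 8.** *Assume (A.1)–(A.3). Given a rational $\bar x\in[0,1]^N$, one can find in expected polynomial time either a violated weighted pack inequality or a feasible solution of (1) with cost at most $\rho\,h'\bar x$.*

**Proof.** The procedure stops as soon as any trial separates. Let $H_j=\sum_{i\in N_j}h_i\bar x_i$, so that $\sum_jH_j\le\Delta h'\bar x$.

First, for each row $j$, repeat trials on $N_j$ at scale $4\nu$ until the outcome $S_j$ satisfies the row and costs at most $8\nu H_j$. If such a trial separates with probability at least $1/(80\nu)$, the expected number of trials is $O(\nu)$. Otherwise, since $\beta(4\nu)=(4e^{-3})^\nu<1/5$, Proposition 1 shows that the outcome is a pack with probability at most $1/4$. It exceeds the cost bound with probability at most $1/2$. So each trial succeeds with probability at least $1/4$.

Next let $\tau=\lceil\ln\Delta+\nu\ln(1+(\ln\Delta)/\nu)+2\nu\rceil$. Run a trial at scale $\tau$ for all rows, using the same numbers $U_i$. Add $S_j$ to the outcome for every row $j$ that it violates. The resulting set $S$ is feasible by monotonicity. Repeat until $h(S)\le(\tau+17\nu)h'\bar x$, and note that $\tau+17\nu\le\rho$.

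If the trial separates for some row with probability at least $1/(\tau\Delta)$, the expected number of repetitions is at most $\tau\Delta$. Otherwise Proposition 1 and (6) show that each row is violated with probability at most $2/\Delta$. Then

$$\mathbb E\,h(S)\le\tau h'\bar x+\frac2\Delta\sum_j8\nu H_j\le(\tau+16\nu)h'\bar x.$$

By Markov's inequality, each repetition succeeds with probability at least $\nu/(\tau+17\nu)$. □

Let $P$ be the set of points of $[0,1]^N$ that satisfy the weighted pack inequalities of all rows.

**Theorem 9.** *Suppose every row of (1) satisfies (A.1)–(A.2) and has a pack system of integer order $\nu$. Then the optimal value $\mathrm{OPT}$ satisfies*

$$\min_{x\in P}h'x\ \le\ \mathrm{OPT}\ \le\ \rho\,\min_{x\in P}h'x.$$

*Under (A.3), a randomized algorithm with expected polynomial running time always returns a feasible solution of cost at most $\rho\,\mathrm{OPT}$.*

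**Proof.** The first inequality follows from (P1). If $\bar x\in P$, no trial separates. The proof of Proposition 8, which uses (A.3) only for the running time, then gives the second inequality.

For an integer $Z$, apply the ellipsoid method to $P_Z=\{x\in P:h'x\le Z\}$. This method decides emptiness of a rational polyhedron with a number of separation calls polynomial in the dimension and the encoding length of each inequality [13, Chapter 6]. At each query, check the bounds and the cost constraint, and then apply Proposition 8. Either some call returns a solution of cost at most $\rho Z$, or the run proves that $P_Z$ is empty, whence $\mathrm{OPT}>Z$.

Now use binary search between $-1$ and $h(N)$, where $N$ is the initial solution. It ends with an integer $Z$ such that $\mathrm{OPT}>Z-1$ and a solution of cost at most $\rho Z$ is known. Since the costs are integers, $Z\le\mathrm{OPT}$. □

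Combining Theorem 9 with Section 2 gives the announced bounds.

**Corollary 10.** *Suppose (1) is feasible.*

(i) *If all rows have the form (3), with rational $u$, $\Omega^2\Sigma$, $d$ satisfying (4), then (1) can be approximated within $\ln\Delta+5\ln(1+\ln\Delta)+100$ in expected polynomial time.*

(ii) *Suppose each row is as in Corollary 3, Proposition 4, Proposition 5, or the independent case of Proposition 7. Then the integrality gap of $P$ is at most $\ln\Delta+O(\ln(2+\ln\Delta))$.*

(iii) *The gap is $O(\vartheta+\log\Delta)$ for rows as in Proposition 2. It is $O(\log(\Delta/\epsilon))$ for the jointly log-concave rows of Proposition 7, where $\epsilon$ is the smallest risk level.*

## 4. Network design

Let $G=(V,N)$ be an undirected multigraph whose $n$ edges are the items. Let $f$ be as in (3), with rational data satisfying (4), and let $d>0$. We seek a cheapest $S\subseteq N$ such that

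$$f(S\cap D)\ge d\quad\text{for every cut }D\text{ of }G.\tag{11}$$

This is the global connectivity version of the model in [2]. The directed single-pair version considered there is label-cover-hard even for deterministic capacities [7, Theorem 1.4].

We assume that $N$ is feasible. Edges with $u_i=0$ have $\sigma_i=0$ and may be deleted. For each edge $k$ define deterministic capacities

$$w^k_i=u_i-\Omega^2\Sigma_{ki}/u_k,\qquad i\in N.$$

They are nonnegative because $u_iu_k\ge\Omega^2\Sigma_{ki}$, an inequality also used in [2]. These $n$ scenarios approximate $f$ within a factor of two.

**Lemma 11.** *For all $S\subseteq N$, we have $f(S)\le\min_kw^k(S)\le2f(S)$.*

**Proof.** We may assume $S\ne\emptyset$. Put $s=\Omega\sqrt{\chi_S'\Sigma\chi_S}$, so that $s\le u(S)$ by (4). The Cauchy–Schwarz inequality gives $\Omega^2\sum_{i\in S}\Sigma_{ki}\le\Omega\sigma_ks\le u_ks$, which proves the first inequality. The average of $w^k(S)$ over $k\in S$, with weights $u_k/u(S)$, equals $u(S)-s^2/u(S)$. This is at most $2(u(S)-s)$. □

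We use the following facts. If a graph with nonnegative weights has minimum cut value $\lambda>0$, then for each integer $j\ge1$ at most $|V|^{2j}$ cuts have value at most $j\lambda$ [14]. For fixed $j$, they can be listed in polynomial time [19].

In particular, (11) can be checked in polynomial time. If some $w^k(S\cap D)$ is below $d$, then $S$ is infeasible. Otherwise only the cuts with $w^k(S\cap D)<2d$ for some $k$ need to be examined.

**Theorem 12.** *Under the assumptions of this section, a solution of (11) with cost $O(\log(n+1))$ times the optimum can be found in expected polynomial time.*

**Proof.** As in Theorem 9, it suffices to separate or round a given $\bar x$. We treat small and large cuts separately, following [7].

Let $\hat w_i^k=\min\{1,w_i^k/d\}$. By Lemma 11, the inequalities $\sum_{i\in D}\hat w_i^kx_i\ge1$ are valid for all $k$ and $D$. They can be separated by $n$ minimum cut computations, so suppose $\bar x$ satisfies them. Call $D$ *small* if $\sum_{i\in D}\hat w_i^k\bar x_i\le4$ for some $k$. There are at most $M=n|V|^8$ small cuts, and we list them.

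Let $\tau=\lceil C_0\ln(n+1)\rceil$ for a large absolute constant $C_0$. Since $G$ is connected, $|V|\le n+1$, and (6) with $\nu=5$ gives $\beta(\tau)\le1/(16M)$. Run trials at scale $\tau$, using the small cuts as rows with the systems of Corollary 3. If the trial separates for some row with probability at least $1/(16\tau M)$, we finish in expected polynomial time. Otherwise, by Proposition 1, the outcome $S=A\cup R_\tau$ satisfies all small cuts with probability at least $7/8$.

Consider a cut $D$ that is not small, and fix $k$. Then $\sum_{i\in D}\hat w_i^k\bar x_i\in(j,j+1]$ for some integer $j\ge4$. If $\hat w^k(A\cap D)<2$, then $\hat w^k(R_\tau\cap D)$ is a sum of independent $[0,1]$ variables with mean at least $\tau(j-2)\ge\tau j/2\ge4$. Chernoff's bound gives

$$\mathbb P\big(\hat w^k(S\cap D)<2\big)\le e^{-\tau j/16}.$$

This is trivially true if $\hat w^k(A\cap D)\ge2$. The total probability of these events is at most $\sum_{j\ge4}n|V|^{2j+2}e^{-\tau j/16}$, which is at most $1/8$ for large $C_0$. If none occurs, Lemma 11 shows that $S$ satisfies every cut that is not small.

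Finally, $h(S)\le2\tau h'\bar x$ with probability at least $1/2$. So each trial yields a feasible solution of at most this cost with probability at least $1/4$, and we can recognize when it does. □

## 5. Lower bounds

Set cover is the special case of (3) with $\Sigma=0$, binary $u$ and $d=1$. It is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$ [24], so Corollary 10(i) is tight up to the second-order term. We next show that the dependence on $\nu$ in Theorem 9, and some dependence on $\epsilon$ in Corollary 10(iii), cannot be avoided by any single-row cuts.

**Proposition 13.** *For each $m\ge1$ there is a covering program with $m$ rows of type (2), with nonnegative log-concave coefficient vectors and $\epsilon=1/(m+1)!$, such that every row has a pack system of order $m$ and $\bigcap_j\operatorname{conv}(K_j)$ has integrality gap at least $(m+1)/2$.*

**Proof.** Let the items be the $n=2^m$ vertices of the $m$-cube, with unit costs, and let $d=1$. In row $j$, the two ends of each edge in direction $j$ have coefficients $U$ and $1-U$. Here $U$ is uniform on $[0,1]$ and is drawn independently for each edge.

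A set containing such an edge satisfies the row. Any other set of size $s$ fails with probability $1/s!$, so it is a pack exactly when $s\le m$. Thus $\alpha\equiv1$ is a pack system of order $m$.

The point $x\equiv2/n$ is the average of the edges in any one direction. It lies in every $\operatorname{conv}(K_j)$ and costs 2. A feasible set of size at most $m$ would contain an edge in each direction. These $m$ edges form a forest, because a cycle in the cube uses each direction an even number of times. They therefore span at least $m+1$ vertices, a contradiction. □

In this family the gap is $\Omega(\nu)$ and $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$, while $\ln\Delta=\ln m$.

Our last result shows that neither (4) nor log-concavity can be dropped. It uses the Min-Rep problem with projections. An instance is a bipartite graph with a partial map $\pi_e$ on $\{1,\dots,q\}$ for each edge $e=(v,w)$. One must choose as few (vertex, label) pairs as possible so that every edge has a chosen *matching pair* $(v,a)$, $(w,\pi_e(a))$. For fixed $\eta>0$, instances of size $s$ cannot be approximated within $2^{(\log s)^{1-\eta}}$ in polynomial time unless NP has quasi-polynomial-time algorithms [16].

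**Proposition 14.** *Fix $\eta>0$. Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm approximates the minimum cost within $2^{(\log n)^{1-\eta}}$ for either of the following classes of rows:*

(i) *rows (3) with diagonal $\Sigma$ and $u_i\ge\kappa\Omega\sigma_i$, for any fixed rational $\kappa\in(0,1)$;*

(ii) *rows (2) with independent nonnegative two-valued coefficients, for any fixed rational $\epsilon\in(0,1/2]$.*

**Proof.** In both reductions, each (vertex, label) pair is an item of cost 1. There is also a variable $x_0$ of cost 0, which may be assumed to equal 1.

(i) Add variables $y_{e,a}$ of cost 0, for $a$ in the domain of $\pi_e$, and rows $\sum_ay_{e,a}\ge1$. Put $M=1/(1-\kappa)$. For $y=y_{e,a}$ and each variable $x$ of the corresponding matching pair, add the row

$$x_0+x+\kappa My-\sqrt{M^2y^2}\ge1.$$

This row says $y\le x$, so the program is the Min-Rep instance.

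(ii) Put $d=q^2+1$ and $p=1/(9q^3)$. The row of $e=(v,w)$ has the following coefficients, each of which is zero with the remaining probability:

- item $(w,k)$ has value $k$ with probability $p^{q+k}$;
- item $(v,a)$ with $\pi_e(a)=k$ has value $d-k$ with probability $p^{5q-k}$;
- $x_0$ has value $d$ with probability $1-\epsilon/(1-p^{6q})$.

All other coefficients are zero. Let $W$ be the probability that the chosen labels reach $d$ without $x_0$. The row holds exactly when $W\ge p^{6q}$, and a matching pair ensures this.

Suppose no matching pair is chosen. Reaching $d$ then requires one of three kinds of sets to be entirely nonzero: two labels of $v$; one label of $v$ and two of $w$; or a pair $(v,a),(w,k)$ with $k>\pi_e(a)$. There are at most $8q^3$ such sets, and each is entirely nonzero with probability at most $p^{6q+1}$. Hence $W<p^{6q}$.

Both reductions have polynomial size and preserve costs. Since $\eta$ is arbitrary, the claim follows. □

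## References

[1] Alper Atamtürk, Avinash Bhardwaj, Supermodular covering knapsack polytope, Discrete Optim. 18 (2015) 74–86.

[2] Alper Atamtürk, Avinash Bhardwaj, Network design with probabilistic capacities, Networks 71 (2018) 16–30.

[3] Keith Ball, Logarithmically concave functions and sections of convex sets in $\mathbb R^n$, Studia Math. 88 (1988) 69–84.

[4] Dimitris Bertsimas, Melvyn Sim, The price of robustness, Oper. Res. 52 (2004) 35–53.

[5] Silouanos Brazitikos, Apostolos Giannopoulos, Petros Valettas, Beatrice-Helen Vritsiou, Geometry of Isotropic Convex Bodies, AMS, 2014.

[6] Robert Carr, Lisa Fleischer, Vitus Leung, Cynthia Phillips, Strengthening integrality gaps for capacitated network design and covering problems, in: Proc. SODA, 2000.

[7] Deeparnab Chakrabarty, Chandra Chekuri, Sanjeev Khanna, Nitish Korula, Approximability of capacitated network design, arXiv:1009.5734, 2010.

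[8] Chandra Chekuri, Kent Quanrud, On approximating (sparse) covering integer programs, in: Proc. SODA, 2019.

[9] Antares Chen, David Harris, Aravind Srinivasan, Partial resampling to approximate covering integer programs, in: Proc. SODA, 2016.

[10] Michael Cohen, Yin Tat Lee, Cameron Musco, Christopher Musco, Richard Peng, Aaron Sidford, Uniform sampling for matrix approximation, in: Proc. ITCS, 2015.

[11] Bernd Gärtner, Emo Welzl, A simple sampling lemma: analysis and applications in geometric optimization, Discrete Comput. Geom. 25 (2001) 569–590.

[12] Vineet Goyal, R. Ravi, A PTAS for the chance-constrained knapsack problem with random item sizes, Oper. Res. Lett. 38 (2010) 161–164.

[13] Martin Grötschel, László Lovász, Alexander Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[14] David Karger, Clifford Stein, A new approach to the minimum cut problem, J. ACM 43 (1996) 601–640.

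[15] Stavros Kolliopoulos, Neal Young, Approximation algorithms for covering/packing integer programs, J. Comput. System Sci. 71 (2005) 495–505.

[16] Guy Kortsarz, On the hardness of approximating spanners, Algorithmica 30 (2001) 432–450.

[17] Lap Chi Lau, Hong Zhou, A spectral approach to network design, in: Proc. STOC, 2020.

[18] László Lovász, Santosh Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307–358.

[19] Hiroshi Nagamochi, Kazuhiro Nishimura, Toshihide Ibaraki, Computing all small cuts in an undirected network, SIAM J. Discrete Math. 10 (1997) 469–481.

[20] Arkadi Nemirovski, Alexander Shapiro, Convex approximations of chance constrained programs, SIAM J. Optim. 17 (2006) 969–996.

[21] Yurii Nesterov, Lectures on Convex Optimization, second ed., Springer, 2018.

[22] Lucio Russo, On the critical percolation probabilities, Z. Wahrsch. Verw. Gebiete 56 (1981) 229–237.

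[23] James Saunderson, Sparsification of sums with respect to convex cones, arXiv:2512.21812, 2025.

[24] Luca Trevisan, Non-approximability results for optimization problems on bounded degree instances, in: Proc. STOC, 2001.

[25] Laurence Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, Combinatorica 2 (1982) 385–393.

[26] Weijun Xie, Shabbir Ahmed, Bicriteria approximation of chance-constrained covering problems, Oper. Res. 68 (2020) 516–533.
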